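# ROBUST CONFIDENCE INTERVALS FROM SIDE INFORMATION: A SHORT PROOF BY ROUNDING LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the construction of confidence intervals for a mean from adversarially corrupted labels and predictions of bounded mean squared error (MSE). The main algorithmic theorem of Anonymous (2026) approximates the largest sample variance compatible with such data in polynomial time. We give a one-page proof of this theorem at full strength. Our proof rounds the unknown labels to a single grid and solves the rounded problem exactly with one knapsack recurrence. It also lowers the running time from $O(n^6/\varepsilon^6)$ to $O(n^{9/2}/\varepsilon^4)$. The other lengthy step in the construction is the computation of the midpoint estimator, which we reduce to a single exchange of two coordinates. Together, these arguments give a short, self-contained derivation of the confidence intervals.

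## 1 INTRODUCTION

The classical confidence interval for a mean is built from a sample mean and a sample variance, and a few corrupted observations can ruin both. Robust statistics has studied this weakness since at least Huber (1964). We consider it under the following standard adversary.

**Definition 1** (Strong Contamination Model). *Fix $\eta\in[0,1/2]$. An adversary sees an i.i.d. sample of size $n$ and overwrites at most $k=\lfloor\eta n\rfloor$ of its labels with values of its choice.*

Anonymous (2026) shows that predictions of known accuracy make valid intervals computable in this model. The central optimization problem is to maximize the variance over all clean samples that could explain the data. That work proves the problem NP-hard and gives an additive approximation scheme (its Theorem 3.1, restated as Theorem D.4).

The proof of the scheme has four stages. It solves a trust-region problem for each set of altered coordinates, expresses the optimum through five statistics of that set, bounds the sensitivity of the optimum to those statistics, and runs a dynamic program on four different meshes.

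**Question 1.** Can we approximate the maximum variance without first solving the problem for a fixed set of altered coordinates?

We can, by discretizing the labels themselves.

**Observation 1** (Rounding Labels Suffices). The standard deviation is nearly constant on a small cube. Moreover, once the altered coordinates are chosen, the least squared prediction error in a cube is a sum of one-dimensional costs.

### 1.1 Our Model

We work in the model of Anonymous (2026). The learner sees corrupted labels $\widetilde y\in\mathbb R^n$ and predictions $f_i=f(X_i)$ from a fixed predictor, and knows $\eta$ and $\beta\ge0$.

**Assumption 1** (Population MSE accuracy). *Either $\mathbb E_P[(Y-f(X))^2]<\beta^2$, or $\beta=0$ and $Y=f(X)$ almost surely.*

For $y\in\mathbb R^n$, let $\overline y$ be its mean and let $\mathrm{Var}_n(y)=\frac1n\sum_i(y_i-\overline y)^2$.

**Problem 1** (Maximum Sample Variance). *Compute $V^\star_{\rm MSE}=\max_{y\in\mathcal F_n}\mathrm{Var}_n(y)$, where*

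$$\mathcal F_n=\Big\{y\in\mathbb R^n:\ \|y-\widetilde y\|_0\le k,\quad \sum_{i=1}^n(y_i-f_i)^2\le n\beta^2\Big\}.$$

The set $\mathcal F_n$ is compact. Its elements are called *compatible*, and an instance is *feasible* if it has one. Throughout, we write

$$r_i=\widetilde y_i-f_i,\qquad \widehat\sigma_f=\sqrt{\mathrm{Var}_n(f)},\qquad B=\widehat\sigma_f+\beta .$$

As in the original theorem, running times charge one unit for an arithmetic operation, comparison, square root or integer rounding.

### 1.2 Our Results

Our four theorems carry the numbers of their counterparts in Anonymous (2026). No result of that paper is assumed.

1. **Polynomial-Time Additive Approximation** (Theorem 3.1): We give a new proof with the same error guarantee and a better running time. This is our main contribution, and the whole argument is in Section C.
2. **Midpoint Estimator** (Theorem 4.2): We give a new proof that the estimator is computable in $O(n\log n)$ time. The proof also determines the entire set of compatible means.
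3. **Confidence Intervals** (Corollary 4.3): We recover the original intervals. The remaining ingredients (Proposition 2.1 and Theorems 3.2 and 4.1) already had elementary proofs, which we include in condensed form without claiming novelty.

We neither use nor reprove the two negative results of Anonymous (2026), namely NP-hardness and the necessity of side information.

## 2 MODEL

Let $P$ be the clean distribution, and suppose that $Y$ has mean $\mu$ and finite variance. Let $\mathfrak A_\eta$ be the class of adversaries in Definition 1, and fix $\alpha\in(0,1)$.

**Definition 2** (Pointwise asymptotic validity). *Intervals $C_n$ are valid at level $1-\alpha$ if every such $P$ satisfying Assumption 1 has*

$$\liminf_{n\to\infty}\ \inf_{\mathcal A_n\in\mathfrak A_\eta}\Pr\{\mu\in C_n\}\ge1-\alpha .$$

**Building Valid Confidence Intervals.** Validity reduces to two deterministic bounds over $\mathcal F_n$. Below, $z_{1-\alpha/2}$ is the standard normal quantile.

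**Proposition 2.1** (Confidence intervals from clean-sample bounds). *Suppose that statistics $T_n$, $b_n\ge0$ and $\overline\sigma_n\ge0$ satisfy $|T_n-\overline y|\le b_n$ and $\mathrm{Var}_n(y)\le\overline\sigma_n^2$ for all $y\in\mathcal F_n$. Set*

$$C_n=T_n\pm\big(b_n+z_{1-\alpha/2}\,\overline\sigma_n/\sqrt n\big)$$

*on feasible instances, and $C_n=\mathbb R$ otherwise. Then $C_n$ is valid at level $1-\alpha$.*

The proof is in Section F. The next two sections supply $\overline\sigma_n$ and the pair $(T_n,b_n)$.

## 3 COMPUTING VARIANCE BOUNDS

**A polynomial-time additive approximation.** Tile $\mathbb R^n$ by cubes of side $\varepsilon B/3$, indexed by integer vectors $q$. It is enough to maximize the variance over the centers of the cubes that meet $\mathcal F_n$. The variance of a center depends only on the integers $\sum_iq_i$ and $\sum_iq_i^2$, and the MSE constraint confines both to a range of polynomial size. We therefore tabulate the least squared error that achieves each pair of sums with a given number of altered labels.

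**Theorem 3.1** (Polynomial-time additive approximation). *Given a feasible instance and $\varepsilon\in(0,1)$, one can compute a number $\overline V_{\rm MSE}$ with*

$$V^\star_{\rm MSE}\le\overline V_{\rm MSE}\le V^\star_{\rm MSE}+\varepsilon B^2$$

*in time $O\big((k+1)\,n^{7/2}/\varepsilon^4\big)$, and hence in time $O(n^{9/2}/\varepsilon^4)$.*

The proof is in Section C.

**An alignment bound.** Anonymous (2026) also gives a cheaper upper bound, which we prove in Section D. If $\beta\widehat\sigma_f=0$, put $\widehat V_{\rm align}=B^2$. Otherwise, put

$$a=\frac{\beta}{\widehat\sigma_f},\qquad s_i=\frac{\big(r_i-a(f_i-\overline f)\big)^2}{a},\qquad \widehat V_{\rm align}=B^2-\frac1n\sum_{j=1}^{n-k}s_{(j)},$$

where $s_{(1)}\le\dots\le s_{(n)}$ are the sorted values of the $s_i$.

**Theorem 3.2** (Alignment variance bound). *The number $\widehat V_{\rm align}$ is computable in $O(n\log n)$ time, and $V^\star_{\rm MSE}\le\widehat V_{\rm align}\le B^2$ on feasible instances.*

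## 4 THE MIDPOINT ESTIMATOR

Let $\mathcal R=\{y-f:y\in\mathcal F_n\}$ be the set of compatible residual vectors. On a feasible instance, let $L$ and $U$ be the minimum and maximum of $\overline u$ over $u\in\mathcal R$. Following Anonymous (2026), define

$$\widehat\mu_{\rm mid}=\overline f+\frac{U+L}2,\qquad b_n=\frac{U-L}2 .$$

**Theorem 4.1** (Optimal midpoint error). *On a feasible instance, $t=\widehat\mu_{\rm mid}$ minimizes $\max_{y\in\mathcal F_n}|t-\overline y|$, and the minimum is $b_n\le\beta\sqrt{2k/n}$. For every $\beta$ and $1\le k\le n/2$, some feasible instance attains equality.*

To compute the estimator, relabel the coordinates so that $r_1\le\dots\le r_n$. For $p=0,\dots,k$, define

$$W_p=\{p+1,\dots,p+n-k\},\qquad A_p=\sum_{i\in W_p}r_i,\qquad H_p=n\beta^2-\sum_{i\in W_p}r_i^2 .$$

We show that any attainable residual sum can be attained while leaving one of the windows $W_p$ unaltered. The reason is that an alteration lying between two retained residuals can be moved to one of them, which keeps the sum and lowers the squared error.

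**Theorem 4.2** (Computability of the midpoint). *On every instance,*

$$\Big\{\sum_{i=1}^nu_i:u\in\mathcal R\Big\}=\bigcup_{p:\,H_p\ge0}\Big[A_p-\sqrt{kH_p},\ A_p+\sqrt{kH_p}\Big].\tag{1}$$

*Consequently, $O(n\log n)$ time suffices to decide feasibility and, on a feasible instance, to compute $L$, $U$ and $\widehat\mu_{\rm mid}$.*

Both theorems are proved in Section E.

**Deriving confidence intervals.** Combining these results gives the statistical conclusion, which we prove in Section F.

**Corollary 4.3.** *In Proposition 2.1, take $T_n=\widehat\mu_{\rm mid}$, $b_n=(U-L)/2$, and $\overline\sigma_n^2$ equal to $\overline V_{\rm MSE}$ or $\widehat V_{\rm align}$. Under Assumption 1, the intervals are valid at level $1-\alpha$ and have length at most $2\beta\sqrt{2\eta}+O_P(n^{-1/2})$, uniformly over adversaries. With $\widehat V_{\rm align}$, they are computable in $O(n\log n)$ time.*

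## REFERENCES

Anonymous. Robust confidence intervals using side information. Under review at ICLR 2027, 2026.

Alberto Caprara, Hans Kellerer, Ulrich Pferschy, and David Pisinger. Approximation algorithms for knapsack problems with cardinality constraints. *European Journal of Operational Research*, 123(2):333–345, 2000.

Michal Černý and Milan Hladík. The complexity of computation and approximation of the t-ratio over one-dimensional interval data. *Computational Statistics & Data Analysis*, 80:26–43, 2014.

Hugh Dalton. The measurement of the inequality of incomes. *The Economic Journal*, 30(119):348–361, 1920.

Constantinos Daskalakis and Christos Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162:679–705, 2015.

Alberto Del Pia and Dekun Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810, 2026.

Scott Ferson, Lev Ginzburg, Vladik Kreinovich, Luc Longpré, and Monica Aviles. Exact bounds on finite populations of interval data. *Reliable Computing*, 11(3):207–233, 2005.

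Peter J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

Oscar H. Ibarra and Chul E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

Miroslav Rada, Michal Černý, and Ondřej Sokol. The NP-hard problem of computing the maximal sample variance over interval data is solvable in almost linear time with a high probability. *Computational Complexity*, 33(2), 2024. arXiv:1905.07821.

Peter J. Rousseeuw and Annick M. Leroy. *Robust Regression and Outlier Detection*. Wiley, 1987.

## A NOTATION AND STANDARD TOOLS

Write $\|y\|_n=(\frac1n\sum_iy_i^2)^{1/2}$ and $\mathrm{sd}(y)=\sqrt{\mathrm{Var}_n(y)}$. Subtracting the mean is an orthogonal projection, so

$$|\mathrm{sd}(y)-\mathrm{sd}(y')|\le\|y-y'\|_n.\tag{2}$$

Subtracting $\overline f$ from every label and prediction changes no residual and no variance. In Sections C and D we therefore assume $\overline f=0$. Every $y\in\mathcal F_n$ then satisfies

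$$\mathrm{sd}(y)\le\|y\|_n\le\|f\|_n+\|y-f\|_n\le B.\tag{3}$$

## B RELATED WORK

**Robust Inference with Predictions.** The model, Problem 1, the alignment bound and the midpoint estimator are all due to Anonymous (2026). Its Appendix D is the only earlier proof of the approximation theorem known to us. Our dynamic program shares two features with that proof: it counts coordinates, and it stores the least squared error without rounding it. The difference lies in what is rounded. The earlier proof rounds statistics of the retained set, so it must compute the optimum for that set and control its sensitivity (Lemma D.1, Theorem D.2 and Lemma D.3 there). When the labels are rounded, inequality (2) is the only sensitivity estimate required.

**Variance Estimation from Constrained Data.** Ferson et al. (2005) prove that maximizing the variance over a box is NP-hard. Černý & Hladík (2014) give a pseudopolynomial method for this interval-data problem; see Rada et al. (2024) for that attribution and for an average-case analysis. The box problem has neither the sparsity constraint nor the MSE constraint of Problem 1.

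**Rounding and Dynamic Programming.** Rounding followed by exact dynamic programming is the classical approach to knapsack (Ibarra & Kim, 1975), and adding a cardinality counter is standard (Caprara et al., 2000). Dynamic programming over power sums of discretized parameters appears in Daskalakis & Papadimitriou (2015). Del Pia & Zhou (2026) discretize entries and track sparsity and second moments in an approximation scheme for sparse PCA. Our contribution is to show that this standard method applies directly to Problem 1.

**Contiguous Subsamples.** That the extreme means are attained on windows is Lemma F.2 of Anonymous (2026), proved there by a case analysis using derivatives and convexity. A similar window structure underlies univariate least trimmed squares (Rousseeuw & Leroy, 1987). Our exchange is an equalizing transfer in the sense of Dalton (1920), chosen to preserve the number of altered coordinates.

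## C POLYNOMIAL-TIME ADDITIVE APPROXIMATION

*Proof of Theorem 3.1.* If $B=0$, then $V^\star_{\rm MSE}=0$ by (3), and we return $0$. Otherwise, put

$$\delta=\varepsilon B/3,\qquad M=4/\varepsilon,\qquad I_j=\big[(j-\tfrac12)\delta,\ (j+\tfrac12)\delta\big]\quad(j\in\mathbb Z).$$

Call $q\in\mathbb Z^n$ *occupied* if its cube $I_{q_1}\times\dots\times I_{q_n}$ meets $\mathcal F_n$.

**Step 1: rounding the labels.** If $y\in\mathcal F_n$ lies in the cube of $q$, then $\|y-\delta q\|_n\le\delta/2$. By (2) and (3),

$$|\mathrm{sd}(y)-\delta\,\mathrm{sd}(q)|\le\delta/2,\qquad \|q\|_n\le B/\delta+\tfrac12\le M.\tag{4}$$

Let $S$ be the maximum of $\delta\,\mathrm{sd}(q)$ over occupied $q$. Every compatible vector lies in an occupied cube, and every occupied cube contains a compatible vector. Hence (4) gives $|S-\sqrt{V^\star_{\rm MSE}}|\le\delta/2$. We return $\overline V_{\rm MSE}=(S+\delta/2)^2$, which satisfies

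$$V^\star_{\rm MSE}\le\overline V_{\rm MSE}\le\Big(\sqrt{V^\star_{\rm MSE}}+\delta\Big)^2\le V^\star_{\rm MSE}+2B\delta+\delta^2\le V^\star_{\rm MSE}+\varepsilon B^2 .$$

It remains to compute $S$.

**Step 2: recognizing occupied cubes.** Define the cost of placing label $i$ in $I_j$, when the label is retained or free to change, by

$$c_i(j,0)=\begin{cases}r_i^2,&\widetilde y_i\in I_j,\\ \infty,&\text{otherwise,}\end{cases}\qquad\quad c_i(j,1)=\min_{t\in I_j}(t-f_i)^2 .$$

Each cost takes $O(1)$ time to evaluate. For $x\in\{0,1\}^n$, the sum $\sum_ic_i(q_i,x_i)$ is the minimum of $\sum_i(y_i-f_i)^2$ over those $y$ in the cube of $q$ that agree with $\widetilde y$ wherever $x_i=0$. Here and below, $\min\varnothing=\infty$. Thus $q$ is occupied if and only if some $x\in\{0,1\}^n$ satisfies

$$\sum_ix_i\le k,\qquad\sum_ic_i(q_i,x_i)\le n\beta^2.\tag{5}$$

**Step 3: the dynamic program.** For integers $h,m,w$, let $E_i(h,m,w)$ be the minimum of $\sum_{\ell\le i}c_\ell(q_\ell,x_\ell)$ over $q\in\mathbb Z^i$ and $x\in\{0,1\}^i$ with

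$$\sum_{\ell\le i}x_\ell=h,\qquad\sum_{\ell\le i}q_\ell=m,\qquad\sum_{\ell\le i}q_\ell^2=w .$$

The table $E_0$ is $0$ at $(0,0,0)$ and $\infty$ elsewhere. Splitting off the last coordinate gives

$$E_i(h,m,w)=\min_{e\in\{0,1\},\ j\in\mathbb Z,\ j^2\le w}\Big\{E_{i-1}(h-e,\ m-j,\ w-j^2)+c_i(j,e)\Big\}.$$

We evaluate this recurrence for $i=1,\dots,n$ on the range

$$0\le h\le k,\qquad|m|\le nM,\qquad0\le w\le nM^2.\tag{6}$$

Any entry on the right-hand side that falls outside (6) equals $\infty$. Indeed, either $h-e<0$, or $(m-j)^2>n^2M^2\ge n(w-j^2)$, which no vector achieves by Cauchy–Schwarz. The computed entries are therefore exact.

By (4), every occupied $q$ has $\sum_iq_i^2\le nM^2$, and so $|\sum_iq_i|\le nM$. Criterion (5) now gives

$$S^2=\delta^2\max\Big\{\frac wn-\frac{m^2}{n^2}:\ (h,m,w)\text{ satisfies (6) and }E_n(h,m,w)\le n\beta^2\Big\}.$$

There are $n$ tables of $O((k+1)n^2M^3)$ entries, and each entry takes $O(\sqrt n\,M)$ operations. The total time is $O((k+1)n^{7/2}/\varepsilon^4)$. □

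## D ALIGNMENT VARIANCE BOUND

*Proof of Theorem 3.2.* If $\beta\widehat\sigma_f=0$, the claim follows from (3). Otherwise, take $y=f+u\in\mathcal F_n$ and average the identity

$$(f_i+u_i)^2+\frac{(u_i-af_i)^2}{a}=(1+a)f_i^2+\Big(1+\frac1a\Big)u_i^2$$

over $i$. Since $\mathrm{Var}_n(y)\le\|y\|_n^2$, we obtain

$$\mathrm{Var}_n(y)+\frac1n\sum_i\frac{(u_i-af_i)^2}{a}\le(1+a)\widehat\sigma_f^2+\Big(1+\frac1a\Big)\beta^2=B^2 .$$

The summands are nonnegative, and the $i$-th equals $s_i$ whenever $u_i=r_i$. This happens for at least $n-k$ indices, so the sum is at least $\sum_{j\le n-k}s_{(j)}\ge0$. Hence $\mathrm{Var}_n(y)\le\widehat V_{\rm align}\le B^2$. The computation consists of one sort and $O(n)$ further operations. □

## E IMPLEMENTING THE MIDPOINT ESTIMATOR

### E.1 Proof of Theorem 4.1

The worst-case error of an estimate $t$ is $\max\{|t-\overline f-L|,\,|t-\overline f-U|\}$. This is smallest at $t=\widehat\mu_{\rm mid}$, where it equals $b_n$.

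Let $u,v\in\mathcal R$ attain $U$ and $L$. They differ in at most $2k$ coordinates, so Cauchy–Schwarz gives

$$2b_n=\overline u-\overline v\le\sqrt{2k/n}\,\|u-v\|_n\le2\beta\sqrt{2k/n}.$$

For equality, take $f=0$ and $\tau=\beta\sqrt{n/(2k)}$. Let $\widetilde y$ consist of $k$ entries $\tau$, then $k$ entries $-\tau$, then zeros. The vector with $2k$ entries $\tau$ followed by zeros is compatible, and so is its negative. Their means are $\pm\beta\sqrt{2k/n}$. □

### E.2 Proof of Theorem 4.2

A vector that agrees with $r$ on $W_p$ belongs to $\mathcal R$ exactly when its other $k$ entries have sum of squares at most $H_p$. This requires $H_p\ge0$, and Cauchy–Schwarz then places its total sum in the $p$-th interval of (1). Taking those $k$ entries equal attains every point of the interval. It thus suffices to show that every attainable sum is attained by a vector of $\mathcal R$ that agrees with $r$ on some window.

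Among the vectors of $\mathcal R$ with the given sum, choose $u$ minimizing $\sum_iu_i^2$, which is possible by compactness. Let $D=\{i:u_i=r_i\}$, so that $|D|\ge n-k\ge1$. Suppose that some $j\notin D$ satisfies

$$\min_{i\in D}r_i<r_j<\max_{i\in D}r_i.\tag{7}$$

Put $d=u_j-r_j\ne0$. By (7), some $i\in D$ has $d(r_i-r_j)<0$. Move the alteration from $j$ to $i$:

$$(u_i,u_j)=(r_i,\ r_j+d)\quad\longmapsto\quad(r_i+d,\ r_j).$$

The sum and the number of altered coordinates stay the same, while the sum of squares changes by $2d(r_i-r_j)<0$. This contradicts the choice of $u$.

Hence $D$ contains every index satisfying (7). Permuting the entries of $u$ among indices with equal $r_i$ preserves its sum and its membership in $\mathcal R$. Doing so at the two extreme values in (7), we can make $D$ a block of consecutive indices. This block has at least $n-k$ elements, so it contains some $W_p$. This proves (1).

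After one sort, prefix sums of $r_i$ and $r_i^2$ give all the $A_p$ and $H_p$ in $O(n)$ time. The instance is feasible exactly when some $H_p\ge0$, and then $nL$ and $nU$ are the extreme endpoints in (1). □

## F DEFERRED PROOFS

### F.1 Proof of Proposition 2.1

Let $y$ be the clean label vector, and consider the events

$$G_n=\{\|y-f\|_n\le\beta\},\qquad K_n=\big\{|\overline y-\mu|\le z_{1-\alpha/2}\,\mathrm{sd}(y)/\sqrt n\big\}.$$

Neither depends on the adversary. Assumption 1 and the law of large numbers give $\Pr(G_n)\to1$. If $\mathrm{Var}_P(Y)>0$, the central limit theorem and Slutsky's theorem give $\Pr(K_n)\to1-\alpha$. Otherwise, $\Pr(K_n)=1$.

On $G_n$, we have $y\in\mathcal F_n$ whatever the adversary does. On $G_n\cap K_n$, therefore,

$$|T_n-\mu|\le|T_n-\overline y|+|\overline y-\mu|\le b_n+z_{1-\alpha/2}\,\overline\sigma_n/\sqrt n .$$

The coverage under every adversary is thus at least $\Pr(K_n)-\Pr(G_n^c)$, whose limit is at least $1-\alpha$. □

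### F.2 Proof of Corollary 4.3

Theorems 3.1, 3.2 and 4.1 verify the hypotheses of Proposition 2.1. Theorems 3.2 and 4.2 give the running time.

On $G_n$, we have $b_n\le\beta\sqrt{2\eta}$ and $\overline\sigma_n^2\le2B^2$. By (2), we also have $B\le\mathrm{sd}(y)+2\beta$ on this event. The last quantity does not depend on the adversary and is bounded in probability. Since $\Pr(G_n)\to1$, the length bound follows. □
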